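# A Dichotomy for Max-Min Allocation Gadgets: Gap Two or Gammoids

Claude

*Autonomous unpublished manuscript*

NP-hardness proofs for MaxMin allocation of indivisible goods are assembled from gadgets: instances whose value depends on which of their distinguished items are available. Bateni, Charikar and Guruswami observed that the known factor 2 hardness proofs all rest on a duplication gadget, and that the gap of this gadget cannot be improved. We ask which gadgets can have a larger gap. Every monotone relation on the distinguished items can be realized with gap 2. We prove that a relation can be realized with a gap larger than 2 if and only if it is the family of spanning sets of a gammoid, and in that case it can be realized with infinite gap. This holds for additive valuations and for monotone subadditive ones.

The proof rests on a structure theorem. Suppose some set of $\nu$ players can each receive value $T$, and no further player can be added even when the target drops to $T/2$. Then there is a transversal matroid whose bases include all sets of $\nu$ players that can receive $T$, and all of whose bases can receive $T/2$. The theorem also applies to promise gadgets, provided that no distinguished item of an intended state can be spared. Unless P = NP, no reduction from a finite library of such gadgets, joined at their distinguished items, proves hardness beyond 2. For makespan on unrelated machines we prove a weaker analogue: a family of job sets realized with gap larger than $3/2$ is a matroid.

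Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems; G.2.1 [**Discrete Mathematics**]: Combinatorics

General Terms: Algorithms, Economics, Theory

Additional Key Words and Phrases: Fair allocation, gadget reduction, gammoid, hardness of approximation, simple game

## 1. INTRODUCTION

In MaxMin Allocation, also known as the Santa Claus problem, a set $B$ of items is divided among a set $A$ of players so that the smallest value received by a player is as large as possible. A *gadget* is an instance with some distinguished items, called *terminals*, which it shares with the rest of a reduction. It *realizes* a monotone family $\mathcal F$ of terminal sets with *gap* $\alpha$ if its optimum is at least $T$ when the available terminals form a member of $\mathcal F$, and at most $T/\alpha$ otherwise.

For example, take one player who values $a$ at 2 and each of $b,c$ at 1. This realizes the relation "$a$, or both $b$ and $c$" with gap 2. It is the *duplication gadget* of Bateni et al. [2009]: if $a$ is available then $b$ and $c$ can be passed on, and otherwise neither can. In contrast, "at least $r$ of the terminals" is realized with infinite gap by $r$ players who like every terminal. We determine the best gap of every monotone relation.

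### 1.1 Previous work

Lenstra et al. [1990] prove that the MinMax objective, makespan on unrelated machines, is NP-hard to approximate within any factor below $3/2$. Bezáková and Dani [2005] obtain the factor 2 for MaxMin Allocation. To our knowledge, these remain the best bounds that assume only P ≠ NP; see [Li 2026] for a recent account of MaxMin. Under the stronger Almost-ETH, Azar et al. [2026] rule out polynomial-time polylogarithmic approximations for MaxMin and $(2-\epsilon)$-approximations for makespan. Their reduction is global and has superpolynomial size.

The closest work is Section 7 of [Bateni et al. 2009]. A duplication gadget has only two intended states, so it can be pruned until every item interests at most two players. A better gadget would then give better hardness for instances of degree two. This conflicts with their 4-approximation for such instances, and beyond gap 2 with the $(2+\epsilon)$-approximation of Chakrabarty et al. [2009]. The pruning does not give degree two for a gadget with many intended states, and we know of no earlier classification of such gadgets.

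The link between duplication and exchange axioms is familiar from constraint satisfaction. Feder [2001] shows that, in the presence of constants, a Boolean relation that is not a delta-matroid removes the restriction that variables occur only twice. Matroids also appear in algorithms for MaxMin Allocation, where they describe the matching of big items [Davies et al. 2020]. They cannot describe small items in general: even a budget-additive valuation need not be within a constant factor of a gross substitutes valuation [Dobzinski et al. 2021].

### 1.2 Contributions

We prove that the best gap of a monotone relation is either 2 or infinity (Theorem 4.4). It is infinity exactly for the spanning sets of gammoids, which are the relations that bipartite matching already expresses. The classification is unconditional, puts no bound on the size of the gadget, and is the same for additive and for monotone subadditive valuations. Being a matroid is not enough. For instance, connectivity of a graph on four vertices, viewed as a relation on the six possible edges, has best gap 2, because the cycle matroid of $K_4$ is not a gammoid.

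The technical core is a structure theorem for allocations (Theorem 4.1). Suppose $\nu$ players can each receive $T$, and no player can be added to them at target $T/2$. Then there is a bipartite graph between the players and $\nu$ abstract *tokens* with two properties. Any $\nu$ players who can receive $T$ can be matched to the tokens, and any $\nu$ players who can be matched can receive $T/2$.

The tokens need not be items. If two players value the same three items at $T/3$ each, then either can receive $T$, but they cannot both receive $T/2$. The three items act as one token. Each of the three may in turn be replaced by a chain of other players and items, and chains from different allocations may cross. We handle this by replacing bundles with constant-sum simple games and comparing pairs of chain reactions that overlap along a single path. These chain reactions are related to the floods of Bateni et al. [2009] and to the alternating trees of Haxell [1995].

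The structure theorem also classifies promise gadgets in which no terminal of an intended state can be spared (Theorem 4.3). This extends the barrier of Bateni et al. from one relation to all finite libraries of such gadgets (Theorem 5.1). It also shows that, beyond gap 2, a gadget that must deliver a label on each of $d$ wires cannot force even two of the labels to agree (Corollary 5.2).

Finally, for makespan gadgets whose terminals are jobs, we show that every down-closed family is realized with gap $3/2$, and that a larger gap forces a matroid (Theorem 6.1). We do not determine which matroids occur in that setting.

### 1.3 Organization

Section 2 defines gadgets and gives the two easy constructions. Section 3 proves the structure theorem in terms of games, and Section 4 translates it to allocations and gadgets. We derive the hardness barrier in Section 5 and treat the MinMax objective in Section 6.

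## 2. PRELIMINARIES

All sets are finite. We write $S+x$ and $S-x$ for adding and removing one element. Each player $i$ has a valuation $v_i:2^B\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$. Throughout, valuations are monotone and *subadditive*, that is, $v_i(W\cup W')\le v_i(W)+v_i(W')$. Additive valuations are a special case. A set of players is *$T$-satisfiable* if its members can be given disjoint bundles, each worth at least $T$ to its owner.

*Definition* 2.1 *Gadget.* A *gadget* is an instance with a set $X\subseteq B$ of terminals. For $S\subseteq X$, let $\mathrm{OPT}(S)$ be its optimum when only the items $(B\setminus X)\cup S$ are available. The optimum is $\infty$ if there are no players.

*Definition* 2.2 *Specification.* A *relation* is a nonempty up-closed family $\mathcal F\subseteq2^X$. A *specification* is a pair $(\mathcal H,\mathcal F)$, where $\mathcal F$ is a relation and $\emptyset\ne\mathcal H\subseteq\mathcal F$. Members of $\mathcal H$ are *honest* and members of $\mathcal F$ are *admissible*. A gadget *meets* the specification with *gap* $\alpha\in(1,\infty]$ if, for some $T>0$,

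$$\mathrm{OPT}(S)\ge T\quad\text{for } S\in\mathcal H,\qquad \mathrm{OPT}(S)\le T/\alpha\quad\text{for } S\notin\mathcal F.$$

The specification is *irredundant* if every honest set is a minimal member of $\mathcal F$.

The honest sets are those used in the completeness proof of a reduction, and the admissible sets are those its soundness proof must allow for. Realizing $\mathcal F$ is the same as meeting the irredundant specification in which all minimal members of $\mathcal F$ are honest.

### 2.1 Gap two

The following is essentially the construction in Section 7 of [Bateni et al. 2009].

LEMMA 2.3. *Every relation is realized with gap 2 by an additive gadget with item values in $\{0,1,2\}$, in which each item interests at most two players.*

PROOF. Call $C\subseteq X$ a *clause* if $X\setminus C\notin\mathcal F$. Then $S\in\mathcal F$ if and only if $S$ meets every clause. Create one player for each clause. For a terminal $x=x_0$ that lies in $d$ clauses, create items $x_s,y_s$ and a player $p_s$ for $1\le s\le d$. Player $p_s$ values $x_{s-1}$ at 2, and each of $x_s,y_s$ at 1. The player of the $s$th clause containing $x$ values $y_s$ at 2.

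Let the target be 2. If $x$ is available, each $p_s$ can take $x_{s-1}$, which leaves all the $y_s$ free. If it is not, then by induction each $p_s$ must take both $x_s$ and $y_s$. Hence $\mathrm{OPT}(S)\ge2$ exactly when $S\in\mathcal F$. Otherwise $\mathrm{OPT}(S)\le1$, since values are integers. □

### 2.2 Gammoids

A *gammoid* is a matroid on some of the vertices of a digraph, in which a set is independent if it can be joined by vertex-disjoint paths to a fixed set of sinks. Gammoids are exactly the contractions of transversal matroids, and the dual of a gammoid is a gammoid [Mason 1972; Ingleton and Piff 1973; Oxley 2011].

We use these facts in the following form. For $S\subseteq X$, let $\hat S=\{\hat x:x\in S\}$ be a disjoint copy of $S$, and let $S^c=X\setminus S$. Call a set of left vertices of a bipartite graph *matchable* if some matching covers it.

LEMMA 2.4. *A relation $\mathcal F$ is the family of spanning sets of a gammoid if and only if there is a bipartite graph with left side $A\cup\hat X$, for some set $A$ disjoint from $\hat X$, such that*

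$$S\in\mathcal F\iff A\cup\widehat{S^c}\text{ is matchable}.\tag{1}$$

*In that case $\mathcal F$ is realized with infinite gap by an additive gadget with item values in $\{0,1\}$.*

PROOF. Taking $S=X$ in (1) shows that $A$ is matchable. So the right side of (1) says that $S^c$ is independent in the contraction of the graph's transversal matroid by $A$. Every contraction of a transversal matroid has this form, since contracting a set amounts to contracting a basis of it and deleting the rest. A set spans a matroid exactly when its complement is independent in the dual. The equivalence now follows from the facts above.

For the gadget, the left vertices are the players, and the right vertices and the terminals are the items. Each player values its neighbors at 1, and $\hat x$ also values $x$ at 1. Then $\mathrm{OPT}(S)\ge1$ if $A\cup\widehat{S^c}$ is matchable, and $\mathrm{OPT}(S)=0$ otherwise. □

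## 3. PACKING GAMES

The only property of a bundle that we need is that, however it is cut in two, one part keeps half of its value. This is captured by the constant-sum simple games of [Shapley 1962].

*Definition* 3.1 *Game.* A *game* is an up-closed family of subsets of $B$ that contains exactly one of $W$ and $B\setminus W$, for every $W\subseteq B$. Its members *win* and the other sets *lose*. Its *support* is the union of its minimal winning sets.

A set wins if and only if its intersection with the support wins. The support is nonempty and winning. Moreover, a game with support $Y$ has the following properties.

(G1) If $W$ loses, then $Y\setminus W$ wins.

(G2) Any two winning sets share an item of $Y$.

(G3) For every $j\in Y$, there are two winning subsets of $Y$ whose intersection is $\{j\}$.

Properties (G1) and (G2) are immediate from the definition. For (G3), take a minimal winning set $W$ containing $j$, together with $Y\setminus(W-j)$.

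*Definition* 3.2 *Packing.* A *system* consists of players, each with a possibly empty list of games. A *weak packing* $\tau$ gives the members of a set $P(\tau)$ of players pairwise disjoint bundles $\tau(i)$, each of which wins some game on its owner's list. A *strong packing* $\sigma$ chooses a game $\sigma_i$ from the list of each player of a set $P(\sigma)$, so that the supports, denoted $\sigma(i)$, are pairwise disjoint. The *size* of a packing is its number of players.

A strong packing is also a weak packing, with the supports as bundles. We write $\sigma(Z)=\bigcup_{i\in Z}\sigma(i)$. Let $\nu$ be the maximum size of a weak packing. A strong packing of size $\nu$ is called *optimal*, and the system is *tight* if it has an optimal packing.

THEOREM 3.3. *For every tight system there is a bipartite graph between the players and $\nu$ tokens with the following property: a set of $\nu$ players is matchable if and only if it equals $P(\tau)$ for an optimal packing $\tau$.*

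The proof occupies the rest of this section.

### 3.1 Runs

Fix a strong packing $\sigma$. A *plan* $\pi$ assigns pairwise disjoint, possibly empty, bundles $\pi(i)$ to all the players. We regard a packing as a plan by giving the empty bundle to the players outside it. We write $\pi\subseteq\tau$ if $\pi(i)\subseteq\tau(i)$ for all $i$.

*Definition* 3.4 *Run.* The *run* of a plan $\pi$ from a player $u$ starts with the set $K=\pi(u)$ of *taken* items. While $K$ wins $\sigma_i$ for some $i\in P(\sigma)$ that has not been evicted, we *evict* $i$ and add $\pi(i)$ to $K$. The final set of evicted players is $R(\pi,u)$. The *outcome* of the run gives $\pi(i)$ to each $i\in R(\pi,u)+u$, and gives $\sigma(i)\setminus K$ to every other $i\in P(\sigma)$.

The set $R(\pi,u)$ does not depend on the order of evictions, and it can only grow when the bundles of $\pi$ grow. The bundles of the outcome are disjoint. By (G1), each bundle $\sigma(i)\setminus K$ in the outcome wins $\sigma_i$.

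The next lemma says that two runs which start apart stay apart.

LEMMA 3.5. *Let $\pi,\pi',\tau$ be plans with $\pi,\pi'\subseteq\tau$. Let $R=R(\pi,u)$ and $R'=R(\pi',u')$.*

(a) *If $u\notin R'+u'$ and $u'\notin R+u$, then $R\cap R'=\emptyset$.*

(b) *Suppose $u=u'$, and let $Q$ be a set of players containing $u$. If $\pi(l)\cap\pi'(l)$ is disjoint from $\sigma(P(\sigma)\setminus Q)$ for every $l\in Q$, then $R\cap R'\subseteq Q$.*

PROOF. In case (a), put $Q=\emptyset$. Suppose the conclusion fails, and let $i$ be the first member of $R'\setminus Q$ evicted by the run of $\pi$. The set taken by this run just before it evicts $i$ wins $\sigma_i$. So does the final taken set of the other run. By (G2), these two sets share an item $j\in\sigma(i)$.

Let $l$ be the unique player with $j\in\tau(l)$. Then $j\in\pi(l)\cap\pi'(l)$ and $l\in R'+u'$. Furthermore, either $l=u$ or the run of $\pi$ evicted $l$ before $i$. In case (a), the hypothesis gives $l\ne u,u'$. In case (b), it gives $l\notin Q$, and again $l\ne u,u'$. So $l$ is a member of $R'\setminus Q$ that was evicted before $i$, a contradiction. □

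Let $\tau$ be a weak packing and let $u\in P(\tau)\setminus P(\sigma)$. The *victims* of $u$ are the members of $R(\tau,u)\setminus P(\tau)$. The outcome of the run is a weak packing of all of $P(\sigma)+u$ except the victims. By Lemma 3.5(a), different players $u$ have disjoint sets of victims, and all victims lie in $P(\sigma)\setminus P(\tau)$. If $\tau$ is larger than $\sigma$, some $u$ therefore has no victim. This proves the following analogue of the augmenting path theorem of Berge [1957].

COROLLARY 3.6. *If some weak packing is larger than the strong packing $\sigma$, then there is a weak packing of $P(\sigma)+u$ for some $u\notin P(\sigma)$.*

### 3.2 Blocks

In this subsection the system is tight, and $\sigma$ and $\tau$ are optimal packings. Define a digraph $D_\tau$ on the players, with an arc from $l\in P(\tau)$ to $i\in P(\sigma)$ whenever $\tau(l)\cap\sigma(i)\ne\emptyset$. Loops are allowed, and paths are always simple. If a plan is contained in $\tau$, then every player evicted by its run from $u$ is reachable from $u$ along at least one arc.

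A plan $\pi\subseteq\tau$ is *valid* if $\pi(i)$ wins $\tau_i$ for every $i\in P(\tau)$. Property (G3) lets us send two runs along a prescribed path while keeping them apart everywhere else.

LEMMA 3.7 TWIN RUNS. *Let $Q$ be a path in $D_\tau$ from $u$ to $z$. Let $W,W'\subseteq\tau(z)$ be such that $W\cap W'$ is disjoint from $\sigma(P(\sigma)\setminus Q)$. Then there are plans $\pi,\pi'\subseteq\tau$ such that*

- *$\pi(z)=W$ and $\pi'(z)=W'$;*
- *$\pi(i)$ and $\pi'(i)$ win $\tau_i$ for every $i\in P(\tau)-z$; and*
- *no player outside $Q$ is evicted by both runs from $u$.*

PROOF. For each arc $(l,i)$ of $Q$, choose $j\in\tau(l)\cap\sigma(i)$. By (G3), choose winning sets $\pi(l),\pi'(l)\subseteq\tau(l)$ with intersection $\{j\}$. Outside $Q$, let both plans agree with $\tau$. Now apply Lemma 3.5(b). □

For $u\in P(\tau)\setminus P(\sigma)$, the *block* $Z_\tau(u)\subseteq P(\sigma)$ is the set of players reachable from $u$ along at least one arc of $D_\tau$.

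LEMMA 3.8. *There is a bijection $h_\tau:P(\tau)\setminus P(\sigma)\to P(\sigma)\setminus P(\tau)$ such that the following hold for every $u$, with $Z=Z_\tau(u)$ and $h=h_\tau(u)$.*

(B1) *The run of any valid plan from $u$ evicts $h$.*

(B2) *$Z\setminus P(\tau)=\{h\}$.*

(B3) *$Z$ contains no cycle or loop of $D_\tau$.*

(B4) *$\tau(l)\subseteq\sigma(Z)$ for every $l\in Z+u$.*

PROOF. Every $u\in P(\tau)\setminus P(\sigma)$ has a victim, since no weak packing has size $\nu+1$. The sets of victims are disjoint, and $|P(\tau)\setminus P(\sigma)|=|P(\sigma)\setminus P(\tau)|$. So each $u$ has exactly one victim $h_\tau(u)$, and $h_\tau$ is a bijection. The run of a valid plan from $u$ evicts a subset of $R(\tau,u)$. If it did not evict $h$, its outcome would be a weak packing of $P(\sigma)+u$. This proves (B1), and also shows that $h\in Z$.

Let $Q$ be a path from $u$ to a player $z$. Suppose that either

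(i) $z\notin P(\tau)$, or

(ii) some $j\in\tau(z)$ lies outside $\sigma(P(\sigma)\setminus Q)$.

Apply Lemma 3.7. In case (i) take $W=W'=\emptyset$, and in case (ii) take the two sets that (G3) provides for $j$. Both plans are valid, so both runs evict $h$, and hence $h\in Q$. As $h$ has no outgoing arc, $z=h$.

Case (i) now gives (B2). Case (ii) is impossible, because it requires $z\in P(\tau)$. Thus no path from $u$ ends at a player with an arc back into the path, which gives (B3). Likewise, every item of $\tau(l)$, for $l\in Z+u$, lies in some support $\sigma(i)$. This $i$ is an out-neighbor of $l$, which gives (B4). □

We call $h$ the *head* of the block. To *switch* the block is to modify $\sigma$ by dropping $h$ and giving $u$ and the members of $Z-h$ their games from $\tau$. By (B4), the new supports lie within $\sigma(Z)$, so the result is again an optimal packing. For the same reason, pairwise disjoint blocks of distinct players $u$ can be switched simultaneously, even if they come from different packings $\tau$.

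### 3.3 Overlaps

Call a player *essential* if it belongs to every optimal packing. In this subsection we fix an optimal packing $\sigma$ and make the following assumption, which we remove afterwards.

(E) Every player with at least two games is essential.

The head of a block is not essential. Any other member $z$ of the block has no loop, by (B3), so $\sigma_z\ne\tau_z$. By (E), $z$ is essential. Hence *the head is the only inessential member of its block*.

CLAIM 3.9. *Assume* (E). *Let $Z=Z_\tau(u)$ have head $h$, and let $z\in Z-h$. Then some path from $u$ to $h$ in $D_\tau$ avoids $z$.*

PROOF. Suppose not. Let $Z^*$ consist of the members of $Z$ that can be reached from $u$ by a path not having $z$ as an internal vertex. Then $z\in Z^*$ and $h\notin Z^*$. All out-neighbors of $u$ and of $Z^*-z$ lie in $Z^*$, so by (B4) the $\tau$-supports of these players lie in $\sigma(Z^*)$. Modify $\sigma$ by giving these players their games from $\tau$ and dropping $z$. The result is an optimal packing without the essential player $z$, a contradiction. □

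LEMMA 3.10. *Assume* (E). *Let $\tau,\tau'$ be optimal packings. If the blocks $Z=Z_\tau(u)$ and $Z'=Z_{\tau'}(u')$ intersect, then they have the same head.*

PROOF. Suppose their heads $h$ and $h'$ differ. As each head is the only inessential member of its block, neither lies in $Z\cap Z'$. By (B3), we can choose $z\in Z\cap Z'$ from which no other member of $Z\cap Z'$ is reachable in $D_{\tau'}$. Let $U$ be the set of players reachable from $z$ along at least one arc of $D_{\tau'}$. Then $U\subseteq Z'\setminus Z$. We build a weak packing of $P(\sigma)+u$ in two steps.

*Step 1: there is a weak packing of $U+z$ using only items of $\sigma(U)$.* By Claim 3.9, some path from $u'$ to $h'$ in $D_{\tau'}$ avoids $z$. Apply Lemma 3.7 to this path, with $W=W'=\emptyset$. We obtain a valid plan $\pi\subseteq\tau'$ whose run from $u'$ does not evict $z$. By (B1), this run evicts $h'$.

Since $u'\notin P(\sigma)$ and $z\notin R(\pi,u')+u'$, Lemma 3.5(a) shows that $R(\tau',z)$ is disjoint from $R(\pi,u')$. So the run of $\tau'$ from $z$ evicts only members of $U-h'$. By (B2), these players and $z$ all receive winning sets. By (B4), every item taken lies in the $\sigma$-support of an out-neighbor of its taker, and hence in $\sigma(U)$. The outcome, restricted to $U+z$, is the required packing.

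*Step 2: there is a weak packing of $Z+u-z$ using only items of $\sigma(Z)$.* Take a path from $u$ to $z$ in $D_\tau$. It does not contain $h$, which has no outgoing arc. Apply Lemma 3.7 to this path, with $W=W'=\emptyset$. One of the two runs does not evict $h$. By (B2), its outcome gives a winning set to every member of $Z+u-z$. By (B4), these sets lie in $\sigma(Z)$.

The sets $U$ and $Z$ are disjoint. Combine the two packings, and let the remaining players of $P(\sigma)$ keep their supports. This gives a weak packing of size $\nu+1$, a contradiction. □

### 3.4 The tokens

PROOF OF THEOREM 3.3. We use induction on the number of players with at least two games.

Suppose first that (E) holds, as it does when this number is zero. Fix an optimal packing $\sigma$. Create one token for each $i\in P(\sigma)$, and join $i$ to it. For every optimal $\tau$ and every $u\in P(\tau)\setminus P(\sigma)$, join $u$ to the token of $h_\tau(u)$. Since $h_\tau$ is a bijection, every such $P(\tau)$ is matchable.

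Conversely, consider a matching that covers $\nu$ players. Those in $P(\sigma)$ use their own tokens. The others use the tokens of distinct heads, and these heads are exactly the members of $P(\sigma)$ that are not covered. By Lemma 3.10, the corresponding blocks are pairwise disjoint. Switching all of them gives an optimal packing of the covered players.

Now suppose that (E) fails. Some player $y$ with at least two games is then missing from an optimal packing $\sigma$. Replace $y$ by several *clones*, one for each of its games, each having only that game. The packing $\sigma$ is still strong in the new system. If the new system had a weak packing of size greater than $\nu$, Corollary 3.6 would give one of the form $P(\sigma)+u$. Such a packing contains at most one clone, so it would also be a weak packing of size $\nu+1$ in the original system. Hence the new system is tight, with the same $\nu$.

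By induction, the new system has a graph as in the theorem. Merge the clones into one vertex $y$, adjacent to all their neighbors. Matchings in the merged graph correspond to matchings that use at most one clone. Strong packings in the original system correspond to strong packings that use at most one clone. So the merged graph has the required property. □

## 4. GADGETS WITH GAP ABOVE TWO

We first translate Theorem 3.3 into the language of allocations.

THEOREM 4.1 STRUCTURE. *Consider an instance with monotone subadditive valuations, and let $T>0$. Suppose a set $P_0$ of $\nu$ players is $T$-satisfiable, and no proper superset of $P_0$ is $T/2$-satisfiable. Then no $T$-satisfiable set has more than $\nu$ players. Moreover, there is a bipartite graph between the players and $\nu$ tokens such that, for every set $P$ of $\nu$ players,*

$$P\text{ is }T\text{-satisfiable}\ \Longrightarrow\ P\text{ is matchable}\ \Longrightarrow\ P\text{ is }T/2\text{-satisfiable}.$$

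PROOF. Let the list of player $i$ consist of all games in which every winning set is worth at least $T/2$ to $i$. The players of a weak packing then form a $T/2$-satisfiable set.

We claim that every bundle $Y$ with $v_i(Y)\ge T$ contains the support of a game on this list. The subsets of $Y$ worth at least $T/2$ form a family that is up-closed in $2^Y$. By subadditivity, it contains at least one of $W$ and $Y\setminus W$ for each $W\subseteq Y$. Let $\mathcal G$ be a minimal subfamily with these two properties.

Suppose $\mathcal G$ contains both $W$ and $Y\setminus W$, and take a minimal member $W_0\subseteq W$. The set $Y\setminus W_0$ is in $\mathcal G$, and it differs from $W_0$ because $Y\ne\emptyset$. So $W_0$ can be deleted from $\mathcal G$, contradicting minimality. Therefore $\{W\subseteq B:W\cap Y\in\mathcal G\}$ is a game, which proves the claim.

Thus every $T$-satisfiable set is the set of players of a strong packing. Apply Corollary 3.6 to a strong packing of $P_0$. By the hypothesis on $P_0$, no weak packing has more than $\nu$ players. This gives the first assertion and shows that the system is tight. Theorem 3.3 provides the graph. □

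For a gadget and a target $T>0$, call $S\subseteq X$ *critical* if $\mathrm{OPT}(S)\ge T$ and $\mathrm{OPT}(S-x)<T/2$ for every $x\in S$.

THEOREM 4.2. *Suppose a gadget with monotone subadditive valuations has a critical set of size $r$. Then all its critical sets have size $r$, and there is a gammoid of rank $r$ on $X$ such that*

(1) *every $r$-element set $S$ with $\mathrm{OPT}(S)\ge T$ is a base; and*

(2) *every base $S$ has $\mathrm{OPT}(S)\ge T/2$.*

PROOF. For each terminal $x$, add a player $\hat x$ who values $x$ at $T$ and has no use for any other item. For $0<t\le T$, the set $A\cup\widehat{S^c}$ is $t$-satisfiable if and only if $\mathrm{OPT}(S)\ge t$.

If $S_0$ is critical, then $P_0=A\cup\widehat{S_0^c}$ satisfies the hypothesis of Theorem 4.1, with $\nu=|A|+|X|-|S_0|$. By the first assertion of that theorem, no set with $\mathrm{OPT}(S)\ge T$ is smaller than $S_0$. This holds for every critical $S_0$, so all critical sets have size $r$.

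Take the graph of Theorem 4.1. By Lemma 2.4, the sets $S$ for which $A\cup\widehat{S^c}$ is matchable are the spanning sets of a gammoid. The set $S_0$ spans. No smaller set does, as there are only $\nu$ tokens. So the rank is $r$, and (1) and (2) are the two implications of Theorem 4.1. □

THEOREM 4.3. *The following are equivalent for an irredundant specification $(\mathcal H,\mathcal F)$.*

(i) *A gadget with monotone subadditive valuations meets it with a gap larger than 2.*

(ii) *There is a gammoid on $X$ such that every honest set is a base and every base is admissible.*

(iii) *An additive gadget with item values in $\{0,1\}$ meets it with infinite gap.*

PROOF. Assume (i). Inadmissible sets have value less than $T/2$, so irredundancy makes every honest set critical. In the gammoid of Theorem 4.2, the honest sets are bases. Every base has value at least $T/2$ and is therefore admissible. This proves (ii). Lemma 2.4 shows that (ii) implies (iii), and (iii) clearly implies (i). □

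If all minimal members of $\mathcal F$ are honest, then (ii) says that $\mathcal F$ is the family of spanning sets of the gammoid. Together with Lemma 2.3, this gives the classification.

THEOREM 4.4 DICHOTOMY. *If a relation is the family of spanning sets of a gammoid, it can be realized with infinite gap. Every other relation can be realized with gap 2 and with no larger gap. Both statements hold for additive gadgets and for gadgets with monotone subadditive valuations.*

*Example* 4.5. Irredundancy cannot be dropped from Theorem 4.3. Let $m\ge3$, and let one player value $a$ at $T$ and each of $b_1,\dots,b_m$ at $T/m$. Let $\{a\}$ and $\{b_1,\dots,b_m\}$ be honest. Call a set admissible if it contains $a$ or at least two of the $b_s$. The gadget meets this specification with gap $m$. Yet if both honest sets span a matroid, its rank is at most one, so some inadmissible set $\{b_s\}$ spans it as well.

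## 5. HARDNESS BARRIER

A *gadget reduction* from a language $L$ uses a fixed finite library of specifications. In polynomial time, it maps an input to a pool of items and a list of copies of specifications. The terminals of each copy are identified with distinct items of the pool, and an item may belong to any number of copies. We require two conditions.

- If the input is in $L$, one can choose pairwise disjoint honest sets, one for each copy.
- If the input is not in $L$, one cannot choose pairwise disjoint admissible sets, one for each copy.

Suppose each specification is met by a gadget with gap $\alpha$. Scale these gadgets to a common target $T$, and substitute them for the copies, with fresh players and nonterminal items. The resulting instance has value at least $T$ in the first case and at most $T/\alpha$ in the second. The argument of Bateni et al. [2009] has this form, with variable, clause and duplication gadgets.

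THEOREM 5.1. *Suppose $L$ has a gadget reduction in which every specification is irredundant and is met with a gap larger than 2 by a gadget with monotone subadditive valuations. Then $L\in\mathrm P$.*

PROOF. Substitute the gadgets of Theorem 4.3(iii) instead. All item values in the resulting instance are 0 or 1, and its optimum is positive exactly when the input is in $L$. One bipartite matching computation decides this. □

The replacement for a gadget with players $A$ and terminals $X$ has $|A|+|X|$ players and at most $|A|+2|X|$ items. So the argument extends to libraries that depend on the input length, and only on it. If such a library consists of polynomially many gadgets, each with polynomially many players and terminals, the conclusion is $L\in\mathrm{P/poly}$.

A natural attempt to avoid Boolean duplication is to use a large alphabet, as in reductions from Label Cover. A wire then consists of one terminal per label. Soundness would only require that the labels on many wires come from a short list. Even this is impossible if every wire must carry a label.

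COROLLARY 5.2. *Let a gadget with monotone subadditive valuations have terminals $[d]\times[d]$, where $(w,c)$ stands for label $c$ on wire $w$, and let $T>0$. Suppose $\mathrm{OPT}([d]\times\{c\})\ge T$ for every $c$, and $\mathrm{OPT}(S)<T/2$ whenever $S$ contains no terminal of some wire. Then there are pairwise distinct labels $c_1,\dots,c_d$ with*

$$\mathrm{OPT}\big(\{(1,c_1),\dots,(d,c_d)\}\big)\ge T/2.$$

PROOF. The $d$ sets $[d]\times\{c\}$ are critical, so they are bases of the gammoid of Theorem 4.2. By the exchange axiom, we can build an independent set by adding one element from each of them in turn. This set has $d$ elements and is therefore a base. Its value is at least $T/2$, so it contains one terminal of each wire. □

## 6. THE MINMAX OBJECTIVE

A *makespan gadget* is an instance of scheduling on unrelated machines with a set $X$ of terminal jobs. Let $\mathrm{MS}(S)$ be the optimal makespan for the nonterminal jobs together with $S\subseteq X$. The gadget realizes a nonempty down-closed family $\mathcal I\subseteq2^X$ with gap $\beta$ if, for some $T>0$, we have $\mathrm{MS}(S)\le T$ for $S\in\mathcal I$ and $\mathrm{MS}(S)\ge\beta T$ otherwise.

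THEOREM 6.1. *Every nonempty down-closed family is realized by a makespan gadget with gap $3/2$. A family realized with a larger gap is the family of independent sets of a matroid.*

PROOF. For the first part, create a job for every set $C\notin\mathcal I$. For a terminal $x$ lying in $d$ such sets, create machines $x_1,\dots,x_{d+1}$. Job $x$ has size 2 on $x_1$. For $1\le s\le d$, a new link job has size 1 on $x_s$ and size 2 on $x_{s+1}$. The job of the $s$th set containing $x$ has size 1 on $x_s$. All other sizes are infinite.

Let the target be 2. If $x$ is absent, the link jobs can be placed so as to leave one unit free on each of $x_1,\dots,x_d$. If $x$ is present, it forces every link job forward, and all these machines are full. So makespan 2 is possible exactly when no $C\notin\mathcal I$ is contained in $S$, that is, when $S\in\mathcal I$. Otherwise the makespan is at least 3.

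For the second part, let $I,J\in\mathcal I$ with $|J|>|I|$. Let $\sigma$ and $\tau$ be schedules of makespan at most $T$ for $I$ and $J$, respectively. For each $e\in J\setminus I$, run the following process starting from $\sigma$. First, job $e$ *arrives* at its $\tau$-machine. When the total size of the jobs that have arrived at a machine first exceeds $T/2$, the machine is *cleared*, and all jobs that $\sigma$ assigns to it leave. Those in $I\setminus J$ are discarded. The others arrive at their $\tau$-machines, which may be the machine they left.

At the end, a cleared machine holds only jobs that $\tau$ assigns to it, so its load is at most $T$. Any other machine has load at most $3T/2$.

We claim that the processes for distinct $e,e'$ clear disjoint sets of machines. Otherwise, let $z$ be the first machine cleared for $e$ that is also cleared for $e'$. In each process, the arrivals that clear $z$ have total size more than $T/2$. Both sets of arrivals are assigned to $z$ by $\tau$, so they share a job. This job is neither $e$ nor $e'$, as each of these arrives only in its own process. Its $\sigma$-machine is therefore cleared in both processes, and before $z$ in the process for $e$. This contradicts the choice of $z$.

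Hence each job of $I\setminus J$ is discarded in at most one process. Since $|J\setminus I|>|I\setminus J|$, the process for some $e$ discards nothing. Then $\mathrm{MS}(I+e)\le3T/2$, so $I+e\in\mathcal I$. This is the exchange axiom. □

Consider a reduction that joins gadgets from a finite library by sharing terminal jobs, where each gadget realizes a family with gap larger than $3/2$ at a common target. The instance meets the target exactly when the shared jobs can be partitioned into sets that are independent in the respective matroids. This is decidable in polynomial time [Edmonds 1965]. Unless P = NP, such a reduction therefore cannot improve the bound of Lenstra et al. [1990].

## 7. CONCLUDING REMARKS

The limit on the duplication gadget is one case of a general fact: beyond gap 2, a gadget with an irredundant specification can be replaced by a bipartite matching instance. Our proof is existential and does not give a new approximation algorithm.

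Nor does it rule out NP-hardness beyond 2. It shows that a gadget reduction proving such hardness, if P ≠ NP, must use a specification in which some terminal of an honest set can be spared, as in Example 4.5. It would be interesting to know how much redundancy is needed. In particular, can a gadget with gap above 2 force most of its wires to carry the same label if a small constant fraction of the wires may be left empty?

For makespan, we do not know whether the matroids of Theorem 6.1 must be gammoids. The proof of Theorem 3.3 repeatedly combines a strong packing with a weak one, and the clearing process of Section 6 has no room for this.
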